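# How Much Can Few-shot Prompts Learn from a Trial? Sharp Limits for Bayesian Language Models in Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive randomization (CARA) designs can use few-shot predictions from a large language model (LLM) to reduce residual variation. A prompt holds only $m$ demonstrations while the trial accrues $N\gg m$ subjects, and current designs average over resampled prompts. We determine how much any procedure can learn from such prompts when outcomes are bounded and the LLM is a Bayes predictor under an unknown prior. Averaging can miss almost all of the available gain at every sample size, so we instead weight prompts by products of earlier residuals.

Suppose that the regression function is the mean of a reweighting of the prior with density at most $H\ge2$, and that exact predictive distributions are available. The minimax squared error is then of order $\min\{1,\sqrt{\kappa/N}\}$, uniformly in $m$, $N$ and $H$, where $\kappa=\min_{1\le r\le\lceil m/2\rceil}rH^{1/r}$. Residual weighting attains this rate. The equal-allocation efficiency bound for the average treatment effect is uniformly attainable if and only if $\kappa=o(N)$. For fixed $m$ and binary outcomes, $m$-shot prompts and $N$ subjects are worth $\lceil m/2\rceil\log_2N+O(1)$ demonstrations in the worst case over priors. If outcomes are undelayed, propensities are bounded away from zero and one, and the regression functions lie in the support of the prior, one demonstration per prompt yields the asymptotic variance of the oracle signal.

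## 1 Introduction

An auxiliary outcome prediction helps a CARA design in two ways. It lowers the variance of the final estimator, and the precision saved can be spent on assigning more participants to the better arm. Li et al. [2026a] obtain such predictions from an LLM by averaging over prompts that each contain $m$ resampled subjects and then calibrating the average. Li et al. [2026b] add retrieval of similar subjects. Both papers prove valid inference and express their gains through a limiting few-shot signal.

Two questions about that signal remain. First, can it approach the true regression function when $m$ stays small? In the simulation of Li et al. [2026a], zero-shot prompting reduces the variance by 6.73%, five-shot prompting by 7.26%, and an oracle signal by 22.78%. Second, how many subjects does the best use of short prompts require? An answer has to cover every way of selecting, retrieving, inventing and combining demonstrations.

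For an arbitrary black box, short prompts say nothing about long ones, so these questions need a model. We use the common idealization of in-context learning as Bayesian prediction [Xie et al., 2022, Müller et al., 2022]. The prior is unknown, and we impose no smoothness or dimension condition on it. Prompts with $m$ demonstrations then reveal the moments of the prior up to order $m+1$. We show what these moments are worth.

Our algorithm is the $p$-norm algorithm of online learning [Grove et al., 2001, Gentile, 2003], and the form of its regret is familiar from polynomial weights [Cesa-Bianchi and Lugosi, 2006]. Salzo and Suykens [2020] express $\ell^p$-regularized regression through tensor kernels. Our lower bounds use limited independence [Rao, 1947, Alon et al., 1986, Peled et al., 2011]. The new points are that short prompts implement the $p$-norm algorithm for an unknown prior, and that no other use of them has a better worst-case rate. Related work boosts prompts empirically [Manikandan et al., 2023], trains transformers to run adaptive experiments [Li and Simchi-Levi, 2026], and values task descriptions in units of demonstrations [Nguyen et al., 2026].

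We make three contributions.

1. We show that averaging has a ceiling that recalibration cannot remove, and we propose residual-weighted prompting. Its finite-sample guarantee holds for any LLM, with explicit terms for departure from Bayesian behavior and for finitely many calls.
2. For Bayesian LLMs with exact answers, we find the minimax risk of $m$-shot access up to absolute constants. For a prior on $K$ hypotheses, one of them true, and fixed $m$, the risk is of order $\min\{1,K^{1/\lceil m/2\rceil}/N\}$. For binary outcomes and fixed $m$, we locate the equivalent prompt length within a bounded window.
3. In the same model, we characterize when the equal-allocation efficiency bound is uniformly attainable. The converse covers every design and estimator.

## 2 Few-shot CARA: Problem Setup

### 2.1 Enrollment and allocation

Subject $i=1,\dots,N$ has a baseline record $W_i$ in an uncountable standard Borel space. The record includes a stratum label $Z_i$ with finitely many values. The potential outcomes $Y_i(0),Y_i(1)$ lie in $[-1,1]$, the assignment is $T_i$, and $Y_i=Y_i(T_i)$. Write

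$$\mu_t(w)=\mathbb E\{Y(t)\mid W=w\},\qquad v_t(w)=\mathrm{Var}\{Y(t)\mid W=w\},\qquad \tau=\mathbb E\{Y(1)-Y(0)\}.$$

For functions of the record, $\|\cdot\|$ is the $L^2$ norm under the law of $W$.

Let $\mathcal G_i$ contain everything generated up to subject $i$. Let $\mathcal A_i$ add to $\mathcal G_{i-1}$ the record $W_i$ and all LLM calls and random draws made before $T_i$ is assigned. The known propensities are $e_{i,t}=\Pr(T_i=t\mid\mathcal A_i)$. For a fixed propensity function $e$, the efficiency bound of Hahn [1998] is

$$\sigma^2(e)=\mathbb E\left\{\frac{v_1(W)}{e(W)}+\frac{v_0(W)}{1-e(W)}\right\}+\mathrm{Var}\{\mu_1(W)-\mu_0(W)\}.$$

### 2.2 LLM predictions and rollouts

For each arm, the LLM is a Markov kernel $Q(\cdot\mid w,\mathcal S)$ on $[-1,1]$, where $\mathcal S$ is a list of record–outcome pairs. We omit the arm index when possible.

A *rollout* on records $w_1,\dots,w_k$ draws $Y'_1,\dots,Y'_k$ in turn, using the pairs $(w_l,Y'_l)$, $l<j$, as the demonstrations for $w_j$. Define

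$$M(w_1,\dots,w_k)=\mathbb E(Y'_1\cdots Y'_k).$$

This quantity involves only prompts with at most $k-1$ demonstrations.

A *prior* $\Pi$ is a distribution over outcome models $P_\theta(\cdot\mid w)$ on $[-1,1]$, jointly measurable in $(\theta,w)$. We write $\theta(w)$ for the mean of $P_\theta(\cdot\mid w)$. The LLM is *Bayesian with prior* $\Pi$ if every rollout has the law $\int\prod_jP_\theta(\cdot\mid w_j)\,d\Pi$. In that case $M$ equals

$$M^\Pi(w_1,\dots,w_k)=\int\theta(w_1)\cdots\theta(w_k)\,d\Pi.$$

An *$m$-shot procedure* is any randomized rule that uses the trial data and the restriction of $Q$ to prompts with at most $m$ demonstrations. It may make unlimited calls, read exact predictive distributions, invent demonstrations, and retrieve them separately for each target. When $m=\infty$, we also give it $\Pi$.

### 2.3 Two benchmarks

For $H\ge1$, define

$$\mathcal F(\Pi,H)=\left\{\int\theta(\cdot)h(\theta)\,d\Pi:\ 0\le h\le H,\ \int h\,d\Pi=1\right\}.$$

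This class contains the prior mean over any set of mass at least $1/H$. For discrete outcomes, it also contains the posterior mean after any prompt, of any length, whose outcomes have prior probability at least $1/H$.

Consider one arm and $N$ independent labeled subjects with regression function $\mu$. The first benchmark is

$$\mathcal R_m(N,H)=\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-\mu\|^2.$$

The infimum is over $m$-shot procedures. The supremum is over Bayesian LLMs and populations with $\mu\in\mathcal F(\Pi,H)$. The second benchmark, $\mathcal R^{\rm fin}_m(N,K)$, instead takes the supremum over priors supported on at most $K$ points, with $\mu$ equal to the mean function of one of them. Both are controlled by

$$\kappa_m(H)=\min\{rH^{1/r}: r\in\mathbb N,\ 1\le r\le\lceil m/2\rceil\}.$$

## 3 Our Proposed Method: Residual-weighted Prompting

A posterior weights $\theta$ by the exponential of a sum over all subjects, and evaluating it takes one prompt containing all of them. We weight $\theta$ by a power of such a sum. The power expands into terms that each involve only a few subjects.

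Fix an even $k\le m+1$, a level $H\ge1$, a scale $\gamma\ge\sqrt{k/N}$, and a number $B$ of resamples. Put $\lambda=H^{1/k}/\gamma$, and let $\delta>0$ be the lower bound on the propensities. Each arm $t$ keeps its own weights $R_1,R_2,\dots\in[-1,1]$. For subject $i$, proceed as follows.

**Step 1. Weighted resampling.** Draw $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,i-1\}$. Run a rollout on $(W_{J_1},\dots,W_{J_{k-1}},W_i)$, and multiply the product of its outputs by $\{(i-1)/N\}^{k-1}R_{J_1}\cdots R_{J_{k-1}}$. Let $\widetilde A_i$ be the average over $B$ independent repetitions. Define $\widetilde C_i$ in the same way from rollouts on $(W_{J_1},\dots,W_{J_k})$, with the multiplier $\{(i-1)/N\}^kR_{J_1}\cdots R_{J_k}$. The conditional means of $\widetilde A_i$ and $\widetilde C_i$ are

$$\frac1{N^{k-1}}\sum_{j_1,\dots,j_{k-1}<i}\Big(\prod_lR_{j_l}\Big)M(W_{j_1},\dots,W_{j_{k-1}},W_i),\qquad \frac1{N^k}\sum_{j_1,\dots,j_k<i}\Big(\prod_lR_{j_l}\Big)M(W_{j_1},\dots,W_{j_k}).\tag{1}$$

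Both quantities are zero for $i=1$. We write $B=\infty$ when (1) is evaluated exactly.

**Step 2. Auxiliary signal.** With clipping to $[-1,1]$, set

$$Y_i^\dagger(t)=\mathrm{clip}\left[\frac{\lambda\widetilde A_i}{\{\max(\widetilde C_i,0)+\gamma^k\}^{1-2/k}}\right].\tag{2}$$

**Step 3. Assignment and update.** Assign $T_i$ by the chosen CARA rule, observe $Y_i$, and set

$$R_i=\frac{\delta\,\mathbb 1\{T_i=t\}}{2e_{i,t}}\{Y_i-Y_i^\dagger(t)\}.$$

**Statistical inference.** Define the scores

$$\psi_i=\sum_{t=0}^1(2t-1)\left[Y_i^\dagger(t)+\frac{\mathbb 1\{T_i=t\}}{e_{i,t}}\{Y_i-Y_i^\dagger(t)\}\right],$$

and put $\widehat\tau=N^{-1}\sum_i\psi_i$ and $\widehat{\mathbb V}=N^{-1}\sum_i(\psi_i-\widehat\tau)^2$. Let $\psi_i^\circ$ and $\widehat\tau^\circ$ be the oracle versions, with $\mu_t(W_i)$ in place of $Y_i^\dagger(t)$ and the same assignments and propensities. After $n$ subjects, allocation updates can use

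$$\widehat v_{t,n}(z)=\frac{\sum_{i\le n}\mathbb 1\{Z_i=z,T_i=t\}\{Y_i-Y_i^\dagger(t)\}^2/e_{i,t}}{\sum_{i\le n}\mathbb 1\{Z_i=z\}}.$$

## 4 Efficiency gains from the few-shot layer

### 4.1 The largest possible gain

For a fixed signal $f$,

$$\mathbb E\{Y(t)-f(W)\}^2=\mathbb E v_t(W)+\|f-\mu_t\|^2,$$

and the same identity holds within strata. The smallest possible effective residual variance is therefore $v_t^\circ(z)=\mathbb E\{v_t(W)\mid Z=z\}$. In both allocation problems of Li et al. [2026a], the signal enters through effective residual variances. Reaching $v_t^\circ$ gives the smallest criterion under their efficiency objective and the largest feasible set under their welfare objective.

### 4.2 The ceiling of averaging

**Proposition 4.1.** *Let $m\ge1$, $0<\alpha\le1/4$ and $K=\lceil7^m/\alpha^3\rceil$. There are a record distribution and a Bayesian LLM with a uniform prior on $K$ models such that the following holds. Let $\mu$ be the mean function of any of these models. Let $\bar f$ be any average of $m$-shot predictive means whose prompts and averaging weights do not depend on the target record. Then*

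$$\mathrm{Var}\{\mu(W)\}\ge1/4,\qquad \mathrm{Var}\big[\mathbb E\{\mu(W)\mid\bar f(W)\}\big]\le2\alpha^2.$$

Neither more subjects, more resamples nor nonlinear recalibration of $\bar f$ removes this ceiling. In the same example $\kappa_m(K)\le98m/\alpha^3$, so residual weighting has error at most $90\sqrt{m/(\alpha^3N)}$ by Theorem 5.5.

## 5 Theoretical investigation

We first analyze the proposed method in an adaptive trial and then determine the limits of all $m$-shot procedures. Proofs are in the appendices.

**Assumption 5.1 (Sampling).** *The triples $(W_i,Y_i(0),Y_i(1))$ are identically distributed, and each is independent of $\mathcal G_{i-1}$. Given $W_i$, the potential outcomes are independent of $\mathcal A_i$. Each outcome is observed before the next enrollment.*

**Assumption 5.2 (Randomization).** *For both arms, $e_{i,t}\ge\delta$. Given $\mathcal A_i$, the assignment $T_i$ is independent of $(Y_i(0),Y_i(1))$.*

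Neither assumption restricts the quality of the LLM. For any prior $\Pi$, let

$$\eta(\Pi)=\mathbb E\big|(M-M^\Pi)(W_{J_1},\dots,W_{J_k})\big|,$$

where the $J_l$ are now independent and uniform on $\{1,\dots,N\}$. Also put $\mathcal E_t=N^{-1}\sum_i\mathbb E\{Y_i^\dagger(t)-\mu_t(W_i)\}^2$.

**Theorem 5.3 (Oracle inequality).** *Under Assumptions 5.1–5.2, for every LLM, prior $\Pi$ and arm $t$,*

$$\mathcal E_t\le\inf_{f\in\mathcal F(\Pi,H)}\|f-\mu_t\|^2+\frac{6H^{1/k}\gamma}{\delta}+\frac{8\{\eta(\Pi)+B^{-1/2}\}}{\gamma^k}.$$

Only average behavior on short prompts matters. Suppose that the LLM has total excess log loss $\ell$ over the Bayes rule on $k$ independent records whose outcomes are generated from $\Pi$. Pinsker's inequality and a union bound over repeated indices give $\eta(\Pi)\le\sqrt{2\ell}+k^2/N$.

**Theorem 5.4 (One demonstration suffices).** *Let Assumptions 5.1–5.2 hold. In (ii) and (iii), the population and $\delta$ are fixed as $N\to\infty$.*

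*(i) For every LLM, $\mathbb E\widehat\tau=\tau$ and $N\,\mathbb E(\widehat\tau-\widehat\tau^\circ)^2\le2(\mathcal E_0+\mathcal E_1)/\delta$.*

*(ii) Suppose the arm-$t$ LLM is Bayesian with a fixed prior $\Pi_t$, and $\Pi_t\{\|\theta-\mu_t\|<\epsilon\}>0$ for all $\epsilon>0$. If $k=2$, $H\to\infty$, $H\gamma^2\to0$ and $B\gamma^4\to\infty$, then $\mathcal E_t\to0$.*

*(iii) Suppose $\mathcal E_0+\mathcal E_1\to0$. Then $\widehat v_{t,n}(z)\xrightarrow{\rm p}v_t^\circ(z)$ whenever $\Pr(Z=z)>0$ and $n/N$ is bounded away from zero. Suppose also that the trial has finitely many stages with fixed fractions $q_s$, that subject $i$ is in stage $S_i$, and that $N^{-1}\sum_i\mathbb E|e_{i,1}-e_{S_i}(W_i)|\to0$ for fixed functions $e_s$ with values in $[\delta,1-\delta]$. Then, with $\sigma_*^2=\sum_sq_s\sigma^2(e_s)$,*

$$\sqrt N(\widehat\tau-\tau)\xrightarrow{\rm d}\mathcal N(0,\sigma_*^2),\qquad\widehat{\mathbb V}\xrightarrow{\rm p}\sigma_*^2.$$

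The support condition holds for $\Pi_t$-almost every regression function, and any sequence $B\to\infty$ admits a suitable tuning. The step from consistent predictions to oracle inference is the usual martingale argument [Kato et al., 2020].

**Theorem 5.5 (Minimax risk of $m$-shot access).** *There is an absolute constant $c>0$ such that the following hold for all $N\ge1$.*

*(i) For $1\le m\le\infty$ and $H\ge2$,*

$$c\min\left\{1,\sqrt{\frac{\kappa_m(H)}N}\right\}\le\mathcal R_m(N,H)\le9\min\left\{1,\sqrt{\frac{\kappa_m(H)}N}\right\}.$$

*The upper bound is achieved by averaging the predictors (2) over $i$, with $B=\infty$.*

*(ii) For $1\le m<\infty$ and $K\ge2$,*

$$\frac1{48}\min\left\{1,\frac{K^{1/\lceil m/2\rceil}}N\right\}\le\mathcal R_m^{\rm fin}(N,K)\le\frac{82\,\kappa_m(K)}N.$$

Since $\kappa_\infty(H)\asymp\log H$, the case $m=\infty$ has the familiar rate of convex aggregation [Tsybakov, 2003]. Prompts of length $2\lceil\log H\rceil$ already achieve that rate. For fixed $m$, the logarithm becomes a power. With five demonstrations, learning among $K$ hypotheses to a small fixed accuracy takes order $K^{1/3}$ subjects in the worst case, whatever retrieval rule is used.

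We next measure short prompts against long ones. Let outcomes be $\pm1$ and draw $\theta\sim\Pi$. From the model $\theta$, draw $N$ subjects and an independent list $\mathcal S$ of $n$ demonstrations. Let $f_{\mathcal S}$ be the posterior mean given $\mathcal S$, and define

$$\Delta_m(N,n)=\inf_{\widehat f}\ \sup\ \big\{\mathbb E\|\widehat f-\theta\|^2-\mathbb E\|f_{\mathcal S}-\theta\|^2\big\}\in[0,1].$$

The infimum is over $m$-shot procedures based on the $N$ subjects. The supremum is over binary Bayesian LLMs and record distributions.

**Theorem 5.6 (Equivalent prompt length).** *Fix $1\le m<\infty$ and let $N\to\infty$. Then $\Delta_m(N,n)\to0$ if $n-\lceil m/2\rceil\log_2N\to-\infty$, and $\Delta_m(N,n)\to1$ if $n-\lceil m/2\rceil\log_2N\to+\infty$.*

In this worst-case sense, doubling the trial is worth $\lceil m/2\rceil$ further demonstrations. The last result shows that a different design or estimator cannot avoid the barrier.

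**Theorem 5.7 (Efficiency threshold).** *Let $m\ge1$ and $H\ge2$ depend on $N$. Take suprema over Bayesian LLMs and populations with $\mu_t\in\mathcal F(\Pi_t,H)$ for both arms. There is a sequence of $m$-shot designs and estimators $\widetilde\tau$ with*

$$\limsup_{N\to\infty}\ \sup\big\{N\,\mathbb E(\widetilde\tau-\tau)^2-\sigma^2(1/2)\big\}\le0$$

*if and only if $\kappa_m(H)/N\to0$. Necessity holds even for response-adaptive designs that see all $N$ records in advance.*

## 6 Discussion

For a Bayesian LLM whose prior supports the truth, prompt length does not limit the asymptotic efficiency of a CARA design. It determines how many subjects are needed to reach that efficiency in the worst case, through the single index $\kappa_m$. Averaging over resampled prompts can fail to reach it at any sample size.

The results are theoretical, and the method has not been tested on an actual LLM. Real models depart from Bayesian behavior [Falck et al., 2024], and Theorem 5.3 is informative only when the departure is small relative to $\gamma^k$. This favors $k=2$ in practice, although unbiasedness holds in every case.

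The minimax rates count subjects and treat calls as free, and the upper bound in Theorem 5.5(ii) needs exact moments. With sampled answers, many calls can be unavoidable. Consider binary outcomes and a prior with mass $1/H$ on a function with values $\pm1/2$ and the remaining mass on zero. Every $m$-shot answer is then within $(3/2)^m/(H-1)$ of a fair coin in total variation. The sharp joint trade-off between calls and subjects remains open, as does the treatment of delayed outcomes.

# Technical appendices

## A Proof of Proposition 4.1

Let $W=(U,\xi_1,\dots,\xi_K)$, where $U$ is uniform on $[-1,1]$, the $\xi_j$ are fair signs, and all coordinates are independent. Under model $j$, the outcome is $\pm1$ with mean $\theta_j(W)=\alpha U+\xi_j/2$. This mean has variance at least $1/4$.

Every outcome probability lies in $[1/8,7/8]$, so an $m$-shot posterior gives each model mass at most $7^m/K\le\alpha^3$. Hence $\bar f=\alpha U+\sum_lp_l\xi_l/2$ for constants $0\le p_l\le\alpha^3$.

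Condition on $\bar f$ and on all $\xi_l$ with $l\ne j$. This reveals $\alpha U+p_j\xi_j/2$. The conditional mean of $\xi_j$ is zero on the overlap of the two possible intervals, and the complement of the overlap has probability $p_j/(2\alpha)\le\alpha^2/2$. By Jensen's inequality, $\|\mathbb E(\xi_j\mid\bar f)\|\le\alpha/\sqrt2$. Therefore $\|\mathbb E(\theta_j\mid\bar f)\|^2\le\{\alpha+\alpha/(2\sqrt2)\}^2\le2\alpha^2$. ∎

## B Proof of Theorem 5.3

Put $\varepsilon=H^{1/k}\gamma$. Since $\mathcal E_t\le4$, we may assume $\varepsilon\le1$. Fix $f=\int\theta h\,d\Pi$ in $\mathcal F(\Pi,H)$.

**Step 1. A pathwise inequality.** Define $G_i(\theta)=N^{-1}\sum_{j\le i}R_j\theta(W_j)$ and

$$A_i=\int G_{i-1}^{k-1}\theta(W_i)\,d\Pi,\qquad C_i=\int G_{i-1}^k\,d\Pi,\qquad\Lambda_i=(C_i+\gamma^k)^{1-2/k},\qquad u_i=\lambda A_i/\Lambda_i.$$

Expanding the powers shows that $A_i$ and $C_i$ are the sums (1) with $M^\Pi$ in place of $M$.

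Let $\Psi(G)=\frac12V^{2/k}$, where $V=\int G^k\,d\Pi+\gamma^k$. Along a direction $x$ with $|x|\le1$, the first derivative of $\Psi$ is $V^{2/k-1}\int G^{k-1}x\,d\Pi$. The second derivative is

$$(2-k)V^{2/k-2}\Big(\int G^{k-1}x\,d\Pi\Big)^2+(k-1)V^{2/k-1}\int G^{k-2}x^2\,d\Pi\le k-1,$$

because $\int G^{k-2}d\Pi\le V^{1-2/k}$. Apply Taylor's theorem at each step and sum. Since $|R_i|\le1$ and $\gamma^2\ge k/N$,

$$\Psi(G_N)\le\frac{\gamma^2}2+\frac{k-1}{2N}+\frac1{\lambda N}\sum_iR_iu_i\le\gamma^2+\frac1{\lambda N}\sum_iR_iu_i.$$

By Jensen's inequality and $h\le H$,

$$\frac1N\sum_iR_if(W_i)=\int G_Nh\,d\Pi\le H^{1/k}\sqrt{2\Psi(G_N)}\le\lambda\Psi(G_N)+\frac{H^{2/k}}{2\lambda}.$$

Combining the two displays gives

$$\frac1N\sum_iR_i\{f(W_i)-u_i\}\le\frac{3\varepsilon}2.\tag{3}$$

**Step 2. Clipping and inexact moments.** Drop the index $i$, and write $\mu=\mu_t(W_i)$ and $f=f(W_i)$. Let $\widetilde\Lambda$ be the denominator in (2). Put $\widetilde u=\lambda\widetilde A/\widetilde\Lambda$, $y=\mathrm{clip}(\widetilde u)$ and $s=\widetilde\Lambda/\Lambda$. Then

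$$f-u=(f-y)+s(y-\widetilde u)+(1-s)y+\lambda(\widetilde A-A)/\Lambda.$$

Multiply by $\mu-y$, whose absolute value is at most 2, and use the following facts.

- $(\mu-y)(f-y)\ge\frac12(\mu-y)^2-\frac12(\mu-f)^2$.
- $(\mu-y)(y-\widetilde u)\ge0$, because $\mu\in[-1,1]$.
- $|1-s|\le|\widetilde C-C|/\gamma^k$, because $C\ge0$ and $|x^{1-2/k}-1|\le|x-1|$ for $x>0$.
- $\lambda/\Lambda\le\varepsilon/\gamma^k\le\gamma^{-k}$.

They give

$$(\mu-y)(f-u)\ge\tfrac12(\mu-y)^2-\tfrac12(\mu-f)^2-2\gamma^{-k}\big(|\widetilde A-A|+|\widetilde C-C|\big).\tag{4}$$

**Step 3. Expectations.** The variable $f(W_i)-u_i$ is bounded and $\mathcal A_i$-measurable, and $\mathbb E(R_i\mid\mathcal A_i)=\frac\delta2\{\mu_t(W_i)-Y_i^\dagger(t)\}$. By (3), the left side of (4) has average expectation at most $3\varepsilon/\delta$.

Each resampled term lies in $[-1,1]$, so each Monte Carlo average differs from its mean (1) by at most $B^{-1/2}$ in expectation. To compare (1) with $A_i$ and $C_i$, bound every $|R_j|$ by one, average over $i$, and extend the sums to all $N^k$ index tuples. It follows that both $N^{-1}\sum_i\mathbb E|\widetilde A_i-A_i|$ and $N^{-1}\sum_i\mathbb E|\widetilde C_i-C_i|$ are at most $\eta(\Pi)+B^{-1/2}$. Averaging (4) and multiplying by two proves the theorem. ∎

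## C Proof of Theorem 5.4

**(i)** Both $\psi_i$ and $\psi_i^\circ$ have conditional mean $\mu_1(W_i)-\mu_0(W_i)$ given $\mathcal A_i$. Thus $\widehat\tau$ is unbiased, and

$$\psi_i-\psi_i^\circ=\sum_t(2t-1)\left(1-\frac{\mathbb 1\{T_i=t\}}{e_{i,t}}\right)\{Y_i^\dagger(t)-\mu_t(W_i)\}$$

is a martingale difference. Its conditional second moment is at most $(2/\delta)\sum_t\{Y_i^\dagger(t)-\mu_t(W_i)\}^2$. Summing over $i$ proves the bound.

**(ii)** Fix $\epsilon>0$. Once $H$ is large, $\mathcal F(\Pi_t,H)$ contains the prior mean over $\{\|\theta-\mu_t\|<\epsilon\}$, which is within $\epsilon$ of $\mu_t$ by convexity. Since $\eta(\Pi_t)=0$, the other two terms in Theorem 5.3 tend to zero.

**(iii)** The summands in the numerator of $\widehat v_{t,n}(z)$ are bounded, and their conditional means given $\mathcal A_i$ are

$$\mathbb 1\{Z_i=z\}\big[v_t(W_i)+\{Y_i^\dagger(t)-\mu_t(W_i)\}^2\big].$$

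The laws of large numbers for martingales and for independent variables give the first claim.

The martingale differences $\psi_i^\circ-\tau$ are bounded. Their conditional variances given $\mathcal G_{i-1}$ are

$$\mathbb E\{v_1(W_i)/e_{i,1}+v_0(W_i)/e_{i,0}\mid\mathcal G_{i-1}\}+\mathrm{Var}\{\mu_1(W)-\mu_0(W)\},$$

and the average of these converges to $\sigma_*^2$ in $L^1$. The martingale central limit theorem and law of large numbers give both limits for the oracle scores. Part (i), together with $N^{-1}\sum_i\mathbb E(\psi_i-\psi_i^\circ)^2\to0$, transfers them to $\widehat\tau$ and $\widehat{\mathbb V}$. ∎

## D Priors that short prompts cannot distinguish

Call a random sign vector *$n$-wise uniform* if any $n$ or fewer of its coordinates are independent fair signs.

In all lower bounds, $W$ is uniform on $D$ records, called cells, and outcomes are $\pm1$. Let $\zeta\in\{\pm1\}^D$ be $(m+1)$-wise uniform and let $0<\beta\le1$. For $\sigma\in\{\pm1\}^D$, let $\Pi_\sigma$ be the law of the function $\theta(w)=\beta\sigma_w\zeta_w$, extended by zero off the cells. Prompts of prior probability zero are answered by a fair coin.

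A prompt with at most $m$ demonstrations and its target involve at most $m+1$ cells. Hence **the $m$-shot answers do not depend on $\sigma$**.

The first lemma is a version of the extremal problem studied by Peled et al. [2011]. We prove the form needed here.

**Lemma D.1.** *There is an absolute $c_0>0$ such that, for $1\le m\le\infty$ and $H\ge2$, some $(m+1)$-wise uniform vector $\xi$ of length $d\ge c_0\kappa_m(H)$ has $\Pr(\xi=\mathbf 1)\ge1/H$.*

*Proof.* Put $r=\lceil m/2\rceil$ and $k=2r$. Suppose first that $H^{1/k}<2400$, which includes $m=\infty$. Take $d=\lfloor\log_2H\rfloor$ independent signs. Evaluating the minimum that defines $\kappa_m$ at $\min(r,\lceil\log H\rceil)$ gives $\kappa_m(H)\le2400^2\lceil\log H\rceil\le2\cdot2400^2d$.

Otherwise let $s=\lfloor H^{1/k}/600\rfloor\ge4$ and $d=ks^2\ge2rH^{1/r}/750^2$. Consider the distinct nodes

$$x_{j,v}=d/2+(j-r)s+v,\qquad0\le j\le k,\quad0\le v<s.$$

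They lie within $ks\le d/4$ of $d/2$. For each $v$, let $L_{j,v}$ be the Lagrange basis polynomials on $x_{0,v},\dots,x_{k,v}$. Then

$$|L_{j,v}(d)|\le\frac{d^k}{s^kj!(k-j)!}\le(2es)^k.$$

Let $\nu$ be the signed measure with mass one at $d$ and mass $-L_{j,v}(d)/s$ at $x_{j,v}$. It annihilates every polynomial of degree at most $k$.

For $X\sim\mathrm{Bin}(d,1/2)$ and $0<x<d$, Stirling's bounds give $\Pr(X=x)\ge(2d)^{-1/2}\exp\{-4(x-d/2)^2/d\}$. At each node this is at least $e^{-4k}/(s\sqrt{2k})$. Since $\sqrt{2k}\le2^{k/2}$ and $2\sqrt2e^5<420$, adding $(420s)^{-k}\nu$ to the binomial law gives a probability law.

Draw a count from this law and place that many $+1$ entries uniformly at random. Given the count, the mean of a product of $j$ coordinates is a polynomial of degree at most $j$ in the count. The vector is therefore $k$-wise uniform. Multiplying it by an independent fair sign removes all odd moments and makes it $(k+1)$-wise uniform, where $k+1\ge m+1$. Finally, $\Pr(\xi=\mathbf 1)\ge(420s)^{-k}/2\ge(600s)^{-k}\ge1/H$. ∎

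**Blocks.** For odd $b$, replace each $\xi_l$ by a block of $b$ signs, drawn independently and uniformly subject to having majority $\xi_l$. The resulting vector $\zeta$ has length $D=bd$ and is still $(m+1)$-wise uniform. Given $\xi=\mathbf 1$, every coordinate has mean $\alpha_b=\mathbb E|X_b|/b$, where $X_b$ is a sum of $b$ independent fair signs. The second and fourth moments of $X_b$ give

$$(3b)^{-1/2}\le\alpha_b\le b^{-1/2}.\tag{5}$$

**Codes.** We also use the dual BCH construction [Alon et al., 1986]. Let $q=2^\ell$ and $r\ge1$. For independent uniform $a_0\in\mathbb F_2$ and $a_1,\dots,a_r\in\mathbb F_q$, set

$$\zeta_x=(-1)^{a_0+\mathrm{Tr}(a_1x+a_2x^3+\cdots+a_rx^{2r-1})},\qquad x\in\mathbb F_q.\tag{6}$$

This vector takes at most $2q^r$ values, including $\mathbf 1$. It is $(2r+1)$-wise uniform. Indeed, a product over a nonempty set $I$ has nonzero mean only if $\sum_{x\in I}x^j=0$ for $j=0,1,3,\dots,2r-1$. By squaring, these sums then vanish for all $j\le2r$, and the Vandermonde determinant forces $|I|\ge2r+2$. For $q=1$ we use one fair sign.

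**Lemma D.2.** *Let $\mu=a\sigma$ with $0<a\le1/2$ and $a^2N\le D/4$. Every estimator based on $N$ labeled subjects has $\max_\sigma\mathbb E\|\widehat f-\mu\|^2\ge a^2/3$.*

*Proof.* This is Assouad's argument. Flipping one $\sigma_w$ changes the data law by the Kullback–Leibler divergence

$$\frac ND\,a\log\frac{1+a}{1-a}\le\frac{3a^2N}D\le\frac34.$$

By Pinsker's inequality, the total variation distance is below $2/3$. Since $(y-a)^2+(y+a)^2\ge2a^2$ for all $y$, the mean of the two risks at $w$ is at least $a^2/3$. Average over $w$ and $\sigma$. ∎

## E Proof of Theorem 5.5

**Upper bound in (i).** Let $r$ attain $\kappa_m(H)$, and take $k=2r$, $\gamma=\sqrt{k/N}$ and $B=\infty$. Appendix B uses positivity only for the arm under study, so it applies to a single arm with $\delta=1$. Replacing $W_i$ by $w$ in (1) and (2) defines a function $f_i(w)$ of the first $i-1$ subjects. By convexity, $\widehat f=N^{-1}\sum_if_i$ satisfies, for every population,

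$$\mathbb E\|\widehat f-\mu\|^2\le\inf_{f\in\mathcal F(\Pi,H)}\|f-\mu\|^2+9\sqrt{\kappa_m(H)/N}.\tag{7}$$

The risk is also at most 4.

**Lower bound in (i).** Take $\xi$ from Lemma D.1, and let $b$ be the least odd integer with $b\ge\sqrt{N/d}$. Use the block vector $\zeta$ and $\beta=1/2$. Conditioning the prior on $\xi=\mathbf 1$ shows that $\mu=\alpha_b\sigma/2$ belongs to $\mathcal F(\Pi_\sigma,H)$.

The LLM answers do not depend on $\sigma$, and for $m=\infty$ neither does $\Pi_\sigma$. By (5), Lemma D.2 applies with $a=\alpha_b/2$. The risk is therefore at least

$$\frac1{36b}\ge\frac1{108}\min\{1,\sqrt{d/N}\}.$$

**Lower bound in (ii).** Put $r=\lceil m/2\rceil$, and let $q\ge1$ be the largest power of two with $2q^r\le K$. Then $q\ge K^{1/r}/4$. Use (6) with $\beta=a=\frac12\min(1,\sqrt{q/N})$. The function $a\sigma$ is an atom of $\Pi_\sigma$, and Lemma D.2 gives the bound.

**Upper bound in (ii).** Let $r$ attain $\kappa=\kappa_m(K)$.

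*Step 1. The estimator.* Consider polynomials $p(g)$ of degree at most $r$ in finitely many values of a function $g$. Let $\mathcal C$ consist of the $[-1,1]$-valued functions $g$ such that $p(g)=0$ whenever $\int p(\theta)^2d\Pi=0$. This is a finite-degree Zariski closure in the sense of Nie and Wang [2015]. It is determined by moments of order at most $2r\le m+1$, so it is known to an $m$-shot procedure. It contains all the atoms $\theta_j$, including $\mu$.

For $g\in\mathcal C$, the linear functional $p\mapsto p(g)$ vanishes on the kernel of $p\mapsto(p(\theta_j))_j$. Hence there are numbers $c_j(g)$ with

$$p(g)=\sum_jc_j(g)\,p(\theta_j)\quad\text{for all }p\text{ of degree at most }r.\tag{8}$$

In particular, $\mathcal C$ is a compact subset of the span of the atoms. Let $\widehat f$ be a measurable least squares fit over $\mathcal C$.

*Step 2. The width of $\mathcal C$.* Fix the records, and let $\mathcal X\subset\mathbb R^N$ be the set of vectors $x=((g-\mu)(W_i))_{i\le N}$ with $g\in\mathcal C$. Write $|x|$ for the Euclidean norm. By (8), the tensors $x^{\otimes r}$ span a space of dimension at most $K$.

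The theorem of Kiefer and Wolfowitz [1960] states that a compact set spanning at most $K$ dimensions carries a probability measure $\nu$ such that $\sup L^2\le K\int L^2d\nu$ for every linear functional $L$. Following the tensor-power idea of Barvinok [2003], apply it to the closure of $\{(x/|x|)^{\otimes r}:0\ne x\in\mathcal X\}$.

For a vector $\epsilon$ of independent fair signs and a unit vector $y$, we have $\mathbb E\langle\epsilon,y\rangle^{2r}\le(2r-1)!!\le r^r$. Taking $L=\langle\epsilon^{\otimes r},\cdot\rangle$ and using Jensen's inequality gives

$$\mathbb E\sup_{0\ne x\in\mathcal X}\frac{\langle\epsilon,x\rangle^2}{|x|^2}\le(Kr^r)^{1/r}=\kappa.$$

Consequently, for $a,b>0$,

$$\mathbb E\sup_{x\in\mathcal X}\{a\langle\epsilon,x\rangle-b|x|^2\}\le\frac{a^2\kappa}{4b}.\tag{9}$$

*Step 3. The risk.* Let $\xi_i=Y_i-\mu(W_i)$. The vector $x$ of the least squares fit satisfies $|x|^2\le2\langle\xi,x\rangle$. Therefore

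$$N\|\widehat f-\mu\|^2\le\sup_{g\in\mathcal C}\big\{N\|g-\mu\|^2-\tfrac32|x|^2\big\}+\sup_{g\in\mathcal C}\big\{4\langle\xi,x\rangle-\tfrac12|x|^2\big\}.$$

Given the records, the $\xi_i$ are independent, centered and bounded by 2, so each is dominated by $2\epsilon_i$ in convex order. By (9), the second supremum has expectation at most $32\kappa$.

For the first supremum, let $x'$ be the vector of the same $g$ on an independent sample. By Jensen's inequality, the expectation is at most

$$\mathbb E\sup_g\big\{\tfrac54(|x'|^2-|x|^2)-\tfrac14(|x'|^2+|x|^2)\big\}\le2\,\mathbb E\sup_g\Big\{\tfrac54\sum_i\epsilon_ix_i^2-\tfrac14|x|^2\Big\},$$

where the inequality follows by randomly exchanging the two samples coordinate by coordinate. The contraction inequality permits an arbitrary additive offset inside the supremum [Meir and Zhang, 2003], and $x\mapsto x^2$ is 4-Lipschitz on $[-2,2]$. The last display is thus at most $2\,\mathbb E\sup\{5\langle\epsilon,x\rangle-|x|^2/4\}\le50\kappa$. The two bounds add to $82\kappa$. ∎

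## F Proof of Theorem 5.6

Put $r=\lceil m/2\rceil$ and $t_N=n-r\log_2N$.

**Case $t_N\to-\infty$.** Let $p(\mathcal S)$ be the prior probability of the outcomes in $\mathcal S$ given their records. The posterior density is at most $1/p(\mathcal S)$, and $\mathbb E\{1/p(\mathcal S)\}\le2^n$. Take $H=2^{n+|t_N|/2}$. By Markov's inequality, $f_{\mathcal S}\in\mathcal F(\Pi,H)$ except with probability $2^{-|t_N|/2}$. Applying (7) conditionally on $\theta$ gives

$$\Delta_m(N,n)\le4\cdot2^{-|t_N|/2}+9\sqrt{r\,2^{-|t_N|/(2r)}}\to0.$$

**Case $t_N\to+\infty$.** Let $\ell=\lceil\log_2N+t_N/(2r)\rceil$ and $q=2^\ell$. Then $q/N\to\infty$ and $n-r\ell\to\infty$. Use (6) with $\beta=1$.

If $\sigma$ is uniformly distributed, then $\theta=\sigma\zeta$ is uniform on $\{\pm1\}^q$, while the $m$-shot answers are fixed. On an unobserved cell, $\theta$ is a fair sign independent of the data. Every $m$-shot procedure therefore has risk at least $1-N/q$ under some $\Pi_\sigma$.

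For a polynomial $g$ over $\mathbb F_q$ of odd degree $s$, the bound of Carlitz and Uchiyama [1957] is

$$\Big|\sum_{x\in\mathbb F_q}(-1)^{\mathrm{Tr}\,g(x)}\Big|\le(s-1)\sqrt q.$$

Two distinct parameter values in (6) thus agree on at most a fraction $1/2+r/\sqrt q$ of the cells. Put $n'=\min(n,2r\ell)$. By a union bound, the first $n'$ demonstrations fail to identify the parameter with probability at most

$$2^{1+r\ell-n'}(1+2r/\sqrt q)^{n'}\to0.$$

The posterior variance is at most one, and it vanishes when the parameter is identified. Hence $\mathbb E\|f_{\mathcal S}-\theta\|^2\to0$ uniformly in $\sigma$, and $\Delta_m(N,n)\to1$. ∎

## G Proof of Theorem 5.7

**Sufficiency.** Use propensity $1/2$ and the tuning that gave (7). Theorem 5.3 shows that $\mathcal E_0+\mathcal E_1\to0$ uniformly. Since $N\,\mathbb E(\widehat\tau^\circ-\tau)^2=\sigma^2(1/2)\le8$, the claim follows from Theorem 5.4(i) and the triangle inequality.

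**Necessity.** Pass to a subsequence on which $\kappa_m(H)\ge\epsilon N$ for some $\epsilon>0$. Then $H\ge\kappa_m(H)\to\infty$. Apply Lemma D.1 with $H/2$ in place of $H$, which gives $d\ge c_0\epsilon N/2$. Fix an odd $b$, independent of $N$, such that $D=bd\ge2N$, and form the block vector $\zeta$.

*Step 1. The submodel.* In both arms, let the prior be the law of $\theta(w)=(\sigma_w\zeta_w+\chi)/4$, where $\chi$ is an independent fair sign. The $m$-shot answers again do not depend on $\sigma$. For $|x|\le1/4$, the density

$$h_t=\frac{\mathbb 1\{\xi=\mathbf 1\}}{\Pr(\xi=\mathbf 1)}\{1+4(2t-1)x\chi\}$$

lies in $[0,H]$. With $a=\alpha_b/4$, the functions $\mu_t=a\sigma+(2t-1)x$ therefore belong to the class. For these populations, $\tau=2x$ and $\sigma^2(1/2)=4(1-a^2-x^2)$.

*Step 2. Fisher information.* Draw $\sigma$ uniformly, and additionally give the estimator $\sigma_w$ for every cell that contains at least two subjects. The assignment probabilities contribute a likelihood factor free of $x$ and $\sigma$.

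After integration over the unrevealed signs, a subject alone in a cell has an outcome with conditional mean $(2T_i-1)x$. Every other subject has a conditional mean of absolute value at most $a+|x|$. The expected number of these other subjects is at most $N^2/D\le N/2$. For $|x|\le x_0=N^{-1/4}$, the Fisher information about $x$ is thus at most

$$I_N=\frac N2\left\{\frac1{1-x_0^2}+\frac1{1-(a+x_0)^2}\right\}.$$

*Step 3. Conclusion.* Give $x$ the squared-cosine prior on $[-x_0,x_0]$, whose information is $\pi^2/x_0^2$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk for $\tau=2x$ below by $4/(I_N+\pi^2/x_0^2)$. Hence, along the subsequence,

$$\liminf_N\ \sup\big\{N\,\mathbb E(\widetilde\tau-\tau)^2-\sigma^2(1/2)\big\}\ge\frac{4(1-a^2)}{1-a^2/2}-4(1-a^2)>0.$$

This holds for every design and estimator. ∎
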